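# PHASE COEXISTENCE WITHOUT SURFACE ORDER LARGE DEVIATIONS

Claude

*Autonomous unpublished manuscript*

A single sample of a Gibbs field contains windows which imitate the other phases. In the Ising model the cost of such a window of side $l$, that is, minus the logarithm of its probability, is of order $l^{d-1}$. We show that for other finite range interactions it can be much smaller, even when the sampled phase is isolated. For each $d\ge3$ we construct an interaction with exactly two ergodic stationary Gibbs measures, in one of which the cost is of order $l$. For $d=4$ we construct an interaction with a mixing phase in which the cost is $(\ln l)^{1+o(1)}$. This second model has infinitely many other phases, all separated from the sampled one by a gap in an order parameter. A sample of side $n$ then contains windows of side $\exp\{(\ln n)^{1-o(1)}\}$ on which the order parameter takes a wrong value.

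*AMS subject classifications.* Primary 60G60; secondary 60F10, 60K35, 82B26.

*Key words and phrases.* Gibbs measures, phase transition, large deviations, Erdős–Rényi laws, probabilistic cellular automata.

**1. Introduction.** Comets (1994, 1997) observed that all the stationary Gibbs measures of an interaction can be read from one sample. Suppose that the sample covers a box of side $n$ in $\mathbb Z^d$. By Theorem 5.3 of Comets (1997), the windows of side $l$ display every phase as long as
$$(\ln n)^{1/d}\ll l\ll(\ln n)^{1/(d-1)}.\tag{1.1}$$
The upper limit comes from the fact that a change of boundary condition costs at most $Cl^{d-1}$. It is natural to ask whether this is the true order of the cost. If it were, larger windows would show only the sampled phase.

The answer is positive for the Ising model below the critical temperature [Schonmann (1987), Föllmer and Ort (1988), Dobrushin, Kotecký and Shlosman (1992), Pisztora (1996), Bodineau (2005)]. The underlying reason is that coexistence forces a positive surface tension [Lebowitz and Pfister (1981)]. This theory was recently extended to ferromagnets with real valued spins [Gunaratnam, Panagiotis, Panis and Severo (2025), Gunaratnam, Krachun, Panagiotis, Panis and Severo (2026)].

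Smaller costs are familiar when the phases accumulate on one another, as with a continuous symmetry or in the plaquette model of Pietig and Wegner (1996). The work closest to ours concerns automata of the type of Toom (1980). With one-sided noise, a thin set of errors can grow into a large block [Fernández and Toom (2003)], and upper bounds exponential in the diameter of the block are known [Ponselet (2013)]. One-sided noise does not give a finite interaction, however, and these results do not determine the set of phases.

We prove that the answer is negative even for an isolated phase, and that no power of $\ln n$ can replace the upper limit in (1.1). Our first model has exactly two phases, and a window costs only its side. The main difficulty is to exclude other phases without reversibility. We do this with a rule which erodes finite sets but never disconnects a large one. In our second model this rule is driven by a reversible dynamics in which a cube of side $L$ costs $O(L)$ and survives for a time exponential in $L$. The rule inflates the trajectory of the cube to a droplet of full dimension.

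Several ingredients are borrowed. The passage from automata to Gibbs measures is due to Goldstein, Kuik, Lebowitz and Maes (1989) and Lebowitz, Maes and Speer (1990). The multiscale treatment of errors follows Gács and Reif (1988), Bramson and Gray (1991) and Durand, Romashchenko and Shen (2012). Preservation of connectivity was exploited, for Toom's rule without noise, by Bušić, Fatès, Mairesse and Marcovici (2013). That long-lived droplets govern the decay in time is an idea of Huse and Fisher (1987). Barriers proportional to the side of a cube were discussed by Shore, Holzer and Sethna (1992) and Lipowski (1997).

Sections 2 and 3 contain the definitions and the statements. Section 4 gives the multiscale estimates, and Section 5 studies growth in the presence of noise. In Section 6 we count the phases and treat the first model. Section 7 is devoted to the second one.

**2. Markov random fields and automata.** Let $\mathscr X_0$ be a finite set and $\phi$ a local function on $\mathscr X_0^{\mathbb Z^d}$, the interaction function. We write $\mathscr G_s$ for the set of stationary Gibbs measures and call its ergodic elements the *phases*. By the variational principle [Georgii (1988)], a stationary $Q$ belongs to $\mathscr G_s$ if and only if $H(Q)+\int\phi\,dQ=p(\phi)$, where $H$ is the entropy rate and $p$ the pressure. Distances are in the supremum norm. A set is *$b$-connected* if its points can be joined within it by steps of length at most $b$.

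Put $D=d-1\ge2$, write sites as $z=(x,t)\in\mathbb Z^D\times\mathbb Z$ and call $t$ the time. Suppose that the spin at a site is a finite list of variables. Order all variables by time, then by place in the list, then lexicographically in $x$. An *automaton* prescribes for each variable a strictly positive distribution, depending in a translation invariant way on finitely many earlier variables. Let $\phi$ be the sum of the logarithms of these probabilities for the variables at the origin.

LEMMA 2.1. *For this interaction, $\mathscr G_s$ consists of the stationary laws under which each variable has the prescribed distribution given all the earlier ones.*

PROOF. Summing the variables of a box in reverse order gives $p(\phi)=0$. The rate $H(Q)$ is the sum of the conditional entropies of the variables at the origin given the earlier ones. Hence $-H(Q)-\int\phi\,dQ$ is a sum of conditional relative entropies, and it vanishes exactly in the stated case. □

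We now define the rule. On $\mathbb Z^D$ let $\nu_0(x)=x_1+\dots+x_D$ and $\nu_i(x)=-x_i$, $1\le i\le D$. For a finite nonempty $Y$ put $h_i(Y)=\max_Y\nu_i$ and
$$s(Y)=\sum_{i=0}^Dh_i(Y),\qquad \Delta_a(Y)=\{x:\ \nu_i(x)\le h_i(Y)-a,\ 0\le i\le D\}.$$
The set $\Delta_a(Y)$ is a translate of $\{u\ge0:\sum u_i\le s(Y)-(D+1)a\}$. So it is 1-connected, and it is nonempty if and only if $s(Y)\ge(D+1)a$. In that case it comes within distance $Da$ of each point of $Y$. Also $\operatorname{diam}Y\le s(Y)\le D\operatorname{diam}Y$, and since $\sum\nu_i=0$,
$$s(Y\cup Y')\le s(Y)+s(Y')+D\operatorname{dist}(Y,Y').\tag{2.1}$$
Fix $c_0=(D+1)(2D+1)$, $V=2c_0$, $b=6c_0$ and $R=20Dc_0$, and let
$$N_a(A)=\bigcup\{\Delta_a(Y):\ Y\subset A,\ s(Y)\le R\},\qquad A\subset\mathbb Z^D.$$
This map is monotone, translation invariant and of range $R$. Put $N=N_{D+1}$, $N'=N_{2D+1}$ and $B_r=[-r,r]^D\cap\mathbb Z^D$. Then
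$$N'(A)+B_1\subset N(A),\qquad N(A)+B_1\subset N_1(A).\tag{2.2}$$

We identify $\eta\in\{0,1\}^{\mathbb Z^d}$ with its set of *occupied* sites, and a subscript $t$ denotes the section at time $t$. Both models are governed by
$$\eta_t=\big(N(\eta_{t-1})\cup S_t\big)\setminus E_t,\qquad S=S^0\cup S^1.\tag{2.3}$$
Here $E$ and $S^0$ are independent Bernoulli sets of small density $\varepsilon>0$. In the first model $S^1=\varnothing$. In the second, the set $S^1$ of *sources* is a local function of an autonomous automaton, the *environment*. The spin consists of the environment and of $\eta$, and (2.3) defines an automaton.

By Lemma 2.1, each law in $\mathscr G_s$ is realized by a solution of (2.3) which is jointly stationary with $E$, $S^0$ and the environment, these three being independent. Indeed, it suffices to draw $(E,S^0)$ at each site from its conditional distribution given the transition made there.

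Let $\xi^s$ be the solution which equals $\mathbb Z^D$ at time $s$. As $s\to-\infty$ it decreases to the largest solution $\eta^{\max}$. Starting from $\varnothing$ we obtain in the same way the smallest solution $\eta^{\min}$. In a stationary environment both define elements of $\mathscr G_s$.

**3. The cost of a window.** Let $\Lambda_l=[-l,l]^d$. For a function $f$ of one spin, let $\bar f_l$ be its average over $\Lambda_l$.

THEOREM 3.1. *For every $d\ge3$ there is a finite range interaction on $\{0,1\}^{\mathbb Z^d}$ with exactly two phases $P$ and $Q$, both factors of independent fields, and with the following property. If $f$ is the spin, then $\int f\,dP\le1/4$, $\int f\,dQ\ge3/4$, and for some $c,C>0$ and all large $l$,*
$$e^{-Cl}\le P\{\bar f_l\ge1/2\}\le e^{-cl}.\tag{3.1}$$

THEOREM 3.2. *For $d=4$ there are a finite state space, a finite range interaction, a $\{0,1\}$-valued function $f$ of one spin and a mixing phase $P$ with the following properties. We have $\int f\,dP\le1/4$. Other phases exist, and each of them gives $f$ a mean at least $3/4$. For some $c>0$, as $l\to\infty$,*
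$$\exp\{-(\ln l)^{1+o(1)}\}\le P\{\bar f_l\ge1/2\}\le l^{-c}.\tag{3.2}$$

Let $\ell_n$ be the largest $l$ such that $f$ has average at least $1/2$ on some translate of $\Lambda_l$ contained in $\Lambda_n$. A cost of surface order would give $\ell_n=O((\ln n)^{1/(d-1)})$.

COROLLARY 3.1. *In the model of Theorem 3.1 there are $c,C>0$ such that $P$-a.s., $c\ln n\le\ell_n\le C\ln n$ for large $n$. In the model of Theorem 3.2, $P$-a.s.,*
$$\ell_n=\exp\{(\ln n)^{1-o(1)}\}.$$

The estimator of the rate function in Comets (1997) remains consistent in these models. What fails is the expectation that windows beyond the range (1.1) report only the sampled phase.

REMARK 3.1. We do not classify the nonstationary Gibbs measures. The second model has infinitely many phases on the far side of the gap, and we do not know whether (3.2) can hold with finitely many. Our method does not remove the $o(1)$ in (3.2), and it says nothing about $d=2$.

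**4. Rare sets.** Put $K=10R$ and define
$$m_k=2^{k+k_0},\qquad n_k=(k+k_0)^2m_k,\qquad L_{k+1}=n_kL_k,\qquad \varepsilon=L_0^{-d-1}.$$
We first take $k_0$ large, depending only on $d$, so that $\sum m_k/n_k$ is small. The integer $L_0$ is chosen after all other constants. For each $\gamma>0$ we have $n_k\le L_k^\gamma$ for all $k$ once $L_0$ is large. As $k\to\infty$, $m_k=n_k^{1-o(1)}$ and $L_{k+1}=L_k^{1+o(1)}$.

Let $X\subset\mathbb Z^d$. A site is *0-bad* for $X$ if it is within distance $KL_0$ of $X$. It is *$(k+1)$-bad* if within distance $KL_{k+1}$ of it there are $m_k$ sites which are $k$-bad and at mutual distances greater than $K^2L_k$. Being $k$-bad is increasing in $X$ and depends on $X$ within distance $2KL_k$ only. A site is *safe* for $X$ if, for every $k$, no $k$-bad site lies within distance $L_{k+4}$ of it. Let $X^\sharp$ be the $R$-neighborhood of the set of unsafe sites.

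Our random sets are functions of a field $\omega$ on $\mathbb Z^d$ with the following property: two events determined by $\omega$ in sets of diameter at most $r$, at distance at least $Rr$, satisfy
$$|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le C/r,\tag{4.1}$$
with $C$ independent of $L_0$.

We call a random set $X$, depending on $L_0$, *rare* if there is $\gamma>0$ such that the following hold for all large $L_0$.

(i) The set $X$ meets any given ball of radius $L_0$ with probability at most $L_0^{-\gamma}$.

(ii) For each $k$ there is a set $X^{(k)}$, determined at each site by $\omega$ within distance $2L_k$, which differs from $X$ on any given ball of radius $L_k$ with probability at most $\delta_k\le L_k^{-\gamma}$.

It is *very rare* if moreover $\omega$ consists of independent variables and $\delta_k\le\exp\{-L_k^{1-o(1)}\}$. Finite unions of rare sets are rare, and $E$ and $S^0$ are very rare. Let $p_k(X)$ be the supremum over $z$ of the probability that a $k$-bad site lies within distance $L_k$ of $z$.

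LEMMA 4.1. *If $X$ is rare, then so is $X^\sharp$, and there is $\gamma>0$ such that $p_k(X)\le L_k^{-\gamma}$ for all $k$ and all large $L_0$. If $X$ is very rare, then so is $X^\sharp$, and $p_k(X)\le\exp\{-L_k^{1-o(1)}\}$.*

PROOF. Let $\gamma\le1$ be as in the definition. Cover a ball of radius $(K+1)L_{k+1}$ by $Cn_k^d$ balls of radius $L_k$. On the event defining $p_{k+1}$, there are $m_k\ge2$ of these balls which contain $k$-bad sites and have centers more than $(K^2-2)L_k$ apart. Replacing $X$ by $X^{(k)}$ and using (4.1), we get
$$p_{k+1}\le Cn_k^{2d}\big(p_k^2+L_k^{-\gamma}\big).$$
Since $p_0\le CL_0^{-\gamma}$, induction gives $p_k\le L_k^{-\gamma/2}$.

In the very rare case the $m_k$ events for $X^{(k)}$ are independent. Therefore
$$p_{k+1}\le\big[Cn_k^d(p_k+\delta_k)\big]^{m_k}+Cn_k^d\delta_k\le(p_k+\delta_k)^{m_k/2}+Cn_k^d\delta_k.$$
For each $\theta<1$ we have $m_k/n_k^\theta\to\infty$, so induction gives $-\ln p_k\ge c_\theta L_k^\theta$.

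Finally, $X^\sharp$ meets a ball of radius $L_0$ with probability at most $\sum_jC(L_{j+4}/L_j)^dp_j$. For $k\le4$ approximate it by $\varnothing$. For $k\ge5$ compute it from $X^{(k-1)}$, using only the levels $j\le k-5$. The error probability on a ball of radius $L_k$ is then at most
$$Cn_{k-1}^d\delta_{k-1}+\sum_{j\ge k-4}C(L_{j+4}/L_j)^dp_j.$$
These bounds prove both assertions on $X^\sharp$. □

LEMMA 4.2. *A path in $X\cup X'$ with steps at most $R$ and diameter at least $L_k$ contains a site which is $k$-bad for $X$ or for $X'$. In particular, for large $L_0$, a rare set a.s. has no infinite $R$-connected subset.*

PROOF. The case $k=0$ is clear. For $k+1$, shorten the path so that its diameter lies between $L_{k+1}$ and $2L_{k+1}$. It crosses at least $n_k/(2K^2)\ge2m_k$ parallel slabs of width $2L_k$, at mutual distances greater than $K^2L_k$. Each crossing contains a $k$-bad site, and $m_k$ of these are bad for the same set. So the sites of the shortened path are $(k+1)$-bad for that set. The last assertion follows since $p_k\to0$. □

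**5. Growth in the presence of noise.** This section is deterministic, and $S$ and $E$ are arbitrary sets. For a rule $M$ write $M^*(A)=M(A^c)^c$. After replacing $S$ by $S\setminus E$, the complement of $\eta$ satisfies (2.3) with $N^*$ in place of $N$ and with $S$ and $E$ exchanged. By (2.2), $N_1^*(A)+B_1\subset N^*(A)$. So $N_1^*$ plays for empty sites the role that $N'$ plays for occupied ones.

LEMMA 5.1. *Let $M$ be $N'$ or $N_1^*$. Start from $\mathbb Z^D$ and iterate $M$, removing at arbitrary times finitely many balls of radii $r_i\ge1$. Then the resulting set differs from $\mathbb Z^D$ at no more than $C\sum r_i$ times, where $C$ depends only on $d$.*

PROOF. Let $M=N'$, $a=2D+1$ and $\lambda(x)=x_1-x_2$. The set
$$Y=\{(-a,-a-1,-a,\dots,-a),\ (a+1,a,0,\dots,0)\}$$
satisfies $s(Y)\le R$ and $0\in\Delta_a(Y)$, and $\lambda=1$ on it. Hence $\lambda(M(A)^c)+1\subset\lambda(A^c)$. Exchanging the first two coordinates gives the same inclusion with $-1$. So the image of the complement under $\lambda$, while nonempty, loses an element at each step. A ball adds at most $4r_i+1$ elements.

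For $M=N_1^*$ the complement evolves by $N_1$. Cover it by simplices $\Delta_0(Y_j)$ and consider $\sum_j(s(Y_j)+DR)$. By (2.1) this sum does not increase when two simplices within distance $R$ are merged. When no merger is possible, $N_1$ acts on each simplex separately, and the sum decreases by at least 1. A ball adds at most $Cr_i$. □

Call $(x,t)$ *$k$-full* for a solution $\eta$ if $\eta_t\supset\xi_t^{\,t-L_k}$ on $x+B_{L_k}$. This implies that $\eta_t\supset\xi^s_t$ on this ball for all $s\le t-L_k$, and that $\eta_t=\eta_t^{\max}$ there. The dual notion is called *$k$-empty*.

LEMMA 5.2. *Let the points of $F\subset\mathbb Z^D$ be $k$-full at time $t$. If*
$$x\in (N')^{L_k}(F)+B_{\lceil L_k/2\rceil}$$
*and $(x,t+L_k)$ is not $k$-bad for $E$, then $(x,t+L_k)$ is $k$-full. The same holds with "$k$-empty," $N_1^*$ and $S$ in place of "$k$-full," $N'$ and $E$.*

PROOF. The two proofs are identical. We prove the assertion with $B_{\rho_k}$, where $\rho_0=L_0$ and $\rho_{k+1}=n_k\rho_k-C_1m_kL_k$ for an integer $C_1$ depending only on $d$. For large $k_0$ we have $\rho_k\ge L_k/2$. When $k=0$ no point of $E$ is within reach, and the assertion follows by iterating (2.2).

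Assume it at level $k$, and write $L=L_k$, $n=n_k$, $L'=nL$. Suppose that $z=(x,t+L')$ is not $(k+1)$-bad. Only the part of $F$ within distance $(R+1)L'$ of $x$ matters. By finite range we may then delete the points of $E$ farther than $5RL'$ from $z$. After this, all $k$-bad sites are covered by fewer than $m_k$ balls of radius $K^2L$.

Put $\xi=\xi^{t-L'}$ and $t_j=t-L'+jL$, $0\le j\le2n$. At time $t_0$ all points are $k$-full for $\xi$. Start from $\mathbb Z^D$ at that time, iterate $N'$, and remove the $k$-bad sites at each time $t_j$, $j\ge1$. By induction, the set $A_j$ obtained at time $t_j$ consists of points which are $k$-full for $\xi$.

Removals occur for at most $Cm_k$ indices. If $A_j\ne\mathbb Z^D$ for another index, the set was incomplete during the $L$ preceding steps. By Lemma 5.1 this also happens for at most $Cm_k$ indices. Call $j\in[n,2n)$ *quiet* if $A_j=\mathbb Z^D$ and there is no $k$-bad site at time $t_{j+1}$. Then all but $Cm_k$ of these indices are quiet.

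Let $F_j=(N')^{t_j-t}(F)$. We propagate the property
$$\eta\supset\xi\quad\text{on }F_j+B_{r_j}\text{ at time }t_j,\tag{5.1}$$
which holds for $j=n$ with $r_n=L'$. For any $j$, finite range and the inclusion $F_{j+1}\subset F_j+B_{RL}$ allow us to take $r_{j+1}=r_j-2RL$. If $j$ is quiet, the points of $F_j+B_{r_j-L}$ are $k$-full for $\eta$. The induction hypothesis then gives (5.1) at $j+1$ with $r_{j+1}=r_j+\rho_k$, and even with the larger solution $\xi^t$ in place of $\xi$. This stronger form persists through the later steps.

The radii stay above $L$ because $m_k/n$ is small. At the end $r_{2n}\ge L'+n\rho_k-C_1m_kL=L'+\rho_{k+1}$, which is the assertion at level $k+1$. □

Apply the lemma repeatedly to $\xi^{t-L_{k+1}}$, starting from $F=\mathbb Z^D$. This shows that

(5.2) a $(k+1)$-full site with no $k$-bad site within distance $KL_{k+1}$ is $k$-full.

A 0-full site which is not 0-bad is occupied. Since $(x,t)$ is $k$-full for $\xi^{t-L_k}$ for every $k$, we obtain from this and from its dual
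$$(\eta^{\max})^c\subset E^\sharp,\qquad\eta^{\min}\subset S^\sharp.\tag{5.3}$$

Call $\Gamma\subset\mathbb Z^d$ *linked* if its points can be joined within it by steps which move by at most $V$ in space and at most 1 in time. For a finite $\Gamma$, define its *progeny* $W$ by $W_t=N'(W_{t-1})\cup\Gamma_t$, starting from $\varnothing$ before the first time of $\Gamma$.

LEMMA 5.3. (a) *If $A\subset\mathbb Z^D$ is finite and $b$-connected and $s(A)\ge c_0$, then $N'(A)$ has a 1-connected subset $A'$ which comes within distance $c_0$ of every point of $A$.*

(b) *If $\Gamma$ is finite and linked and has no point later than $t$, then $\Gamma_t$ lies in one $b$-connected component of $W_t$.*

PROOF. (a) For $x\in A$, adding one point at a time, find $Y_x\subset A$ containing $x$ with $c_0\le s(Y_x)\le c_0+Db$. Then $\Delta_{2D+1}(Y_x)$ is nonempty and comes within distance $c_0$ of $x$. If $|x-y|\le b$, then $s(Y_x\cup Y_y)\le2c_0+3Db\le R$. The simplex $\Delta_{2D+1}(Y_x\cup Y_y)$ contains those of $Y_x$ and $Y_y$. Take for $A'$ the union of all these simplices.

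(b) We show by induction on $t$ that two points of $\Gamma_t$ which are linked through times at most $t$ lie in the same component of $W_t$. It suffices to treat consecutive visits $u,u'$ of a linking chain to time $t$. Either $|u-u'|\le V$, or by induction both are within distance $V$ of one component $A$ of $W_{t-1}$. If $s(A)<c_0$, then $|u-u'|\le2V+c_0\le b$. Otherwise both are within distance $V+c_0\le b$ of $A'\subset W_t$. □

The next statement says that a long connected set of safe sites produces a droplet, however thin or crumpled it is.

PROPOSITION 5.1. *There are $c,C>0$, depending only on $d$, such that the following holds for all large $\rho$. Let $\Gamma$ be a finite set of sites, none later than $t$, which are safe for $E$ and occupied in a solution $\eta$. Suppose that $W_t$ has a $b$-connected subset of diameter at least $\rho$ containing $x$. Then $\eta=\eta^{\max}$ on some ball of $\mathbb Z^d$ of radius $c\rho$ lying within distance $C\rho$ of $(x,t)$.*

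The solution need only be defined from the first time of $\Gamma$ on.

PROOF. Put $r_k=10RL_k$, and let $\delta(w)$ be the distance from $w$ to $\Gamma$. We claim that $w\in W$ is occupied if $\delta(w)<r_0$, and $k$-full if $r_k\le\delta(w)<r_{k+1}$. Since $\Gamma$ is safe, the claim and (5.2) imply that

(5.4) $w\in W$ is $j$-full if $r_j\le\delta(w)<r_{j+3}$, and occupied if $\delta(w)<r_2$.

We use induction on the time of $w$. If $RT<\delta(w)$, then $w$ results from $T$ iterations of $N'$ applied to the points of $W$ which are $T$ steps earlier and within distance $RT$. We call these its ancestors.

If $\delta(w)<r_1$, there is no point of $E$ within distance $r_2$ of $w$. For $\delta(w)<r_0$, either $w\in\Gamma$, or $w$ is produced by $N'\subset N$ from sites occupied by (5.4). For $r_0\le\delta(w)<r_1$ take $T=L_0$. The ancestors are occupied, so by (2.2) the spatial ball of radius $L_0$ around $w$ is occupied, and $w$ is 0-full.

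Now let $r_k\le\delta(w)<r_{k+1}$ with $k\ge1$. Let $T$ be the largest multiple of $L_{k-1}$ not exceeding $\delta(w)/(5R)$, so that $T\ge2L_k$. The ancestors have $\delta\in[r_{k-1},r_{k+2})$ and are $(k-1)$-full by (5.4). There is no $(k-1)$-bad site within distance $\delta(w)$ of $w$. Iterating Lemma 5.2, we find that the spatial ball of radius $T/2\ge L_k$ around $w$ consists of $(k-1)$-full sites. Hence $w$ is $k$-full, which proves the claim. We have also shown that $\eta=\eta^{\max}$ on the spatial ball of radius $\delta(w)/(20R)$ around $w$.

Finally apply Lemma 5.3(a) $u=\lfloor\rho/(4c_0)\rfloor$ times. The diameter drops by at most $2c_0$ each time, so we obtain $w\in W$ at time $t+u$, within distance $c_0u$ of $x$. It satisfies $\delta(w)\ge u$. By finite range, agreement on the spatial ball around $w$ extends to a cone in its future. □

**6. Counting the phases.** We will twice use the following consequence of the ergodic theorem. Let $\eta$ be a jointly stationary solution. Suppose that on some event, for all large $\rho$ in a deterministic sequence, $\eta=\eta^{\max}$ on a ball of radius $c\rho$ within distance $C\rho$ of the origin. Then
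$$\eta=\eta^{\max}\quad\text{a.s. on this event.}\tag{6.1}$$
Indeed, such a ball contains one of a bounded number of grid cubes of side proportional to $\rho$. On each of them the density of $\eta^{\max}\setminus\eta$ converges in probability to the same invariant variable. This variable therefore vanishes on the event, and a stationary set is a.s. empty where its density vanishes.

THEOREM 6.1. *Assume that the environment is stationary and satisfies* (4.1), *and that $S^1$ is rare. For large $L_0$, every jointly stationary solution of* (2.3) *is a.s. equal to $\eta^{\min}$ or to $\eta^{\max}$.*

PROOF. Let $\omega$ consist of the environment, $E$ and $S^0$; it still satisfies (4.1). By Lemma 4.1 the set $U=S\cup E^\sharp$ is rare. Let $\zeta$ be the smallest solution of
$$\zeta_t=N(\zeta_{t-1})\cup U_t.\tag{6.2}$$
By (5.3), $\zeta\subset U^\sharp$. So by Lemmas 4.1 and 4.2, $\zeta$ has no infinite $R$-connected subset.

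Suppose first that $\eta\subset\zeta$. A site of $\eta\setminus\eta^{\min}$ has another such site within distance $R$ at the previous time. It would thus start an infinite $R$-connected subset of $\zeta$. Hence $\eta=\eta^{\min}$.

Suppose now that there is $z=(x,t)\in\eta\setminus\zeta$. Then $z\notin U$, so $z$ is safe for $E$. Consider the safe occupied sites of time at most $t$, and call their linked components the *$t$-clusters*. Let $A_j$ be the section at time $t-j$ of the $t$-cluster of $z$. We show that
$$|A_j|\to\infty\quad\text{a.s.}\tag{6.3}$$

A site of the cluster outside $U$ belongs to a simplex $\Delta_{D+1}(Y)$, with $Y$ occupied at the previous time. The simplex and $Y$ are within distance $R$ of the site, hence safe. So the whole simplex is occupied, and it links the site to every point of $Y$. Thus $Y$ belongs to the cluster. By induction on time, $z$ is occupied in the solution $\zeta'$ of (6.2) which equals $A_j$ at time $t-j$.

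Fix $m$ and suppose that $|A_j|\le m$ for some large $j$, say $L_{k+1}\le j<L_{k+2}$. By Lemma 4.1 and the Borel–Cantelli lemma, no site within distance $L_{k+3}$ of $z$ is $k$-bad for $U$. At time $t-j$ all points outside $m$ balls of radius $L_k$ are $k$-empty for $\zeta'$. By Lemmas 5.1 and 5.2, after at most $CmL_k<j$ steps a whole section of the backward cone of $z$ is $k$-empty. On this section $\zeta'\subset\zeta$, whence $z\in\zeta$. This contradiction proves (6.3).

Next, $A_0$ is a.s. infinite. To see this, consider the $t$-clusters whose section at time $t$ is finite and meets $\eta\setminus\zeta$, and mark the lexicographically first point of each such section. Let each marked point send a unit mass to every site of its cluster at time $t-j$. Distinct $t$-clusters are disjoint, so no site receives more than one unit. By stationarity in space, the expected mass sent by a given site is at most 1. By (6.3) and Fatou's lemma, it is marked with probability zero.

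So for each $\rho$ there is a finite linked set $\Gamma$ in the cluster, containing $z$ and another site of time $t$ at distance at least $\rho$. Lemma 5.3(b), Proposition 5.1 and (6.1) give $\eta=\eta^{\max}$. □

PROOF OF THEOREM 3.1. Take $S^1=\varnothing$, and let $P$ and $Q$ be the laws of $\eta^{\min}$ and $\eta^{\max}$. They are factors of $(E,S^0)$, hence ergodic. The bounds on their means follow from (5.3) and Lemma 4.1. The invariant event $\{\eta=\eta^{\min}\}$ is independent of the ergodic field $(E,S^0)$. So by Theorem 6.1, every element of $\mathscr G_s$ is a mixture of $P$ and $Q$.

For the lower bound let $\Gamma$ be a segment at time 0, starting at the origin, of length $\rho=\lceil l/c\rceil$, with $c$ as in Proposition 5.1. Let $G$ be the event that $E^\sharp$ covers at most half of each translate of $\Lambda_l$ within distance $C'l$ of the origin, where $C'$ is large and depends only on $d$. For large $L_0$, Markov's inequality gives $\mathbb P(G)\ge9/10$.

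The event $G$ and the events that given sites are safe are decreasing in $E$. By Harris' inequality, with probability at least $\frac12(\varepsilon/2)^{\rho+1}$ the segment is safe and contained in $S^0$, and $G$ occurs. Then by Proposition 5.1 and (5.3), some translate of $\Lambda_l$ within distance $C'l$ is at least half occupied. There are $O(l^d)$ such translates, and stationarity gives the lower bound.

For the upper bound we use Toom's contour lemma [Toom (1980); see also Lebowitz, Maes and Speer (1990)]. Its hypothesis is that $\sum\nu_i=0$ and that, for $x\in N(A)$ and each $i$, there is $y\in A$ within bounded distance with $\nu_i(y)\ge\nu_i(x)+1$. Our rule satisfies it. The conclusion is that, for a constant $C$ depending only on the rule, each $z\in\eta^{\min}$ belongs to a finite $C$-connected set $T_z\subset\mathbb Z^d$ with $|T_z\cap S|\ge|T_z|/C$.

If $\bar f_l\ge1/2$, one of the $(2l+1)^{d-1}$ rows of $\Lambda_l$ is at least half occupied. Apply Vitali's covering lemma to the balls of radius $C|T_z|$ around its occupied sites. This gives disjoint sets $T_z$ of total size $m\ge l/(7C)$. There are at most $2^{2l+1}C_2^m$ such families, with $C_2$ depending only on $d$. Each contains $m/C$ points of $S$ with probability at most $2^m\varepsilon^{m/C}$. For small $\varepsilon$, summing over $m$ and over the rows completes the proof. □

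**7. A slow environment.** From now on $D=3$. A *plaquette* is a unit square of $\mathbb Z^3$. For $\sigma\in\{-1,1\}^{\mathbb Z^3}$ let $\partial\sigma$ be the set of plaquettes on which the product of the spins is $-1$. For $I\subset\mathbb Z^3$ we write $\partial I$ when $\sigma=-1$ exactly on $I$. The plaquette model has formal weight $e^{-\kappa|\partial\sigma|}$, where $\kappa$ is a large constant.

Two plaquettes are adjacent if they are faces of one unit cube. A *frame* is a finite connected set of plaquettes such that, in each unit cube, the three pairs of opposite faces meet it with the same parity. The finite components of any $\partial\sigma$ are frames.

Each frame $\gamma$ equals $\partial I(\gamma)$ for a unique finite set $I(\gamma)$, which lies in the bounding box of $\gamma$. Indeed, each line of unit cubes contains an even number of cubes of odd parity, and $I(\gamma)$ is the set of sites whose negative octant contains an odd number of them. By looking at its two extreme rows we also see that

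(7.1) a finite set $I$ which meets a lattice plane $\{x_i=\text{const}\}$ has at least four plaquettes of $\partial I$ in this plane.

The measure with plus boundary condition is thus a gas of disjoint, nonadjacent frames with activities $e^{-\kappa|\gamma|}$. For large $\kappa$ the standard theory of such gases applies [Kotecký and Preiss (1986), Fernández, Ferrari and Garcia (2001)]. There is a stationary limit $\mu$, under which events supported in $A$ and $A'$ have covariance at most $C|A||A'|e^{-\operatorname{dist}(A,A')}$. The pressure is analytic under small perturbations by any local function of $\partial\sigma$.

To define the dynamics, fix $\alpha<1$ with $\alpha^4>\tanh(\kappa/2)$. Attach to each plaquette $p$ a variable $\tau_p\in\{-1,1\}^p$, with the joint weight
$$\prod_p\Big[\Big(1+\alpha^{-4}\tanh(\kappa/2)\prod_{x\in p}\tau_{p,x}\Big)\prod_{x\in p}(1+\alpha\tau_{p,x}\sigma_x)\Big].\tag{7.2}$$
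Summing over $\tau$ gives back the plaquette model. One step of the environment draws $\tau$ given $\sigma$, draws a new $\sigma$ given $\tau$, and translates the result by $Ve_1$. Both conditional laws are strictly positive product measures, so this is an automaton, and it preserves $\mu$. In Lemmas 7.1–7.4 we use the moving coordinates in which the translation is absent. We take $\alpha$ close to 1, depending on $\kappa$.

Put $\Pi_i(x)=\{x+u:\ u_i\in\{0,1\},\ |u_j|\le L_0\text{ for }j\ne i\}$. We declare $(x,t)\in S^1$ if, for some $i$, at least a quarter of the spins of $\sigma_t$ in $\Pi_i(x)$ are negative. This completes the definition of the model.

The following bound on energy barriers keeps the environment from being too slow.

LEMMA 7.1. *The sites of a finite set $I$ can be ordered so that every initial segment $I'$ satisfies $|\partial I'|\le\frac76|\partial I|+4$.*

PROOF. Choose the axes so that at most a third of $\partial I$ lies in planes $\{x_1=\text{const}\}$. Order the sites by $x_3$, then by $x_2$, then by $x_1$.

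In a plane, the plaquettes of $\partial I$ between two adjacent columns mark the changes in the difference, modulo 2, of the two columns. Cutting both columns at the same height does not increase the number of changes. Cutting them at heights which differ by one increases it by at most 2. A lexicographic cut of a plane does the latter for at most one pair of columns.

The cut which defines $I'$ can have such a step only in the planes $\{x_1=\text{const}\}$, in one plane $\{x_2=\text{const}\}$ and in one plane $\{x_3=\text{const}\}$. By (7.1), at most $|\partial I|/12$ planes of the first kind meet $I$. □

LEMMA 7.2. *The stationary environment with marginal $\mu$ satisfies* (4.1).

PROOF. Let $g$ be local with $|g|\le1$. Write $\nabla_xg$ for its change when the spin at $x$ is flipped, $\nabla_\gamma g$ for its change when $I(\gamma)$ is flipped, and $\mathscr E(g)=\sum_x\mu((\nabla_xg)^2)$.

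In finite volume, let frames die at rate 1 and be born, when compatible, at a rate equal to their activity. For large $\kappa$ the basic coupling contracts at rate $1/2$ the distance $\sum|\gamma|$, summed over the discrepancies. So the spectral gap is at least $1/2$. Passing to the limit,
$$\operatorname{Var}_\mu g\le2\sum_\gamma\mu\big(\mathbf 1_{\{\gamma\text{ present}\}}(\nabla_\gamma g)^2\big).$$
Flip $I(\gamma)$ one site at a time, in the reverse of the order of Lemma 7.1. The energy never exceeds its initial value by more than $\kappa(|\gamma|/6+4)$. By the Cauchy–Schwarz inequality, the term of $\gamma$ is at most
$$|I(\gamma)|\,e^{\kappa(|\gamma|/6+4)}\sum_{x\in I(\gamma)}\mu((\nabla_xg)^2).$$
It is also at most $4e^{-\kappa|\gamma|}$, and it vanishes unless $I(\gamma)$ meets the support of $g$. Use the first bound for $|\gamma|\le m$ and the second otherwise. With $C_3$ independent of $\kappa$, we get
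$$\operatorname{Var}_\mu g\le Ce^{(\kappa/6+C_3)m}\mathscr E(g)+C|\operatorname{supp}g|\,e^{-(\kappa-C_3)m}.$$
For large $\kappa$ and any $t\ge1$, a suitable $m$ therefore gives
$$\operatorname{Var}_\mu g\le Ct^{9/10}\mathscr E(g)+C|\operatorname{supp}g|\,t^{-5}.\tag{7.3}$$
This is a weak Poincaré inequality, in the spirit of Röckner and Wang (2001).

The transition operator is $\mathscr Tg=\mathbb E(h|\sigma)$, where $h=\mathbb E(g|\tau)$. We have $\nabla_x\mathscr Tg=\operatorname{Cov}(h,q_x|\sigma)$, where $q_x$ is the likelihood ratio of $\tau$ produced by flipping $\sigma_x$. Given $\sigma$, the $q_x$ are bounded and have a finite range of dependence. Bessel's inequality yields $\sum_x(\nabla_x\mathscr Tg)^2\le C\operatorname{Var}(h|\sigma)$, and so
$$\mathscr E(\mathscr Tg)\le C(\operatorname{Var}_\mu g-\operatorname{Var}_\mu\mathscr Tg).$$
Let $g$ be supported in a ball of radius $O(t)$, and put $v_j=\operatorname{Var}_\mu\mathscr T^jg$. For $j<t$, (7.3) gives
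$$v_{j+1}\le Ct^{9/10}(v_j-v_{j+1})+Ct^{-2}.$$
Hence $v_t\le\exp(-ct^{1/10})+Ct^{-2}$.

If the two sets in (4.1) are at least $r$ apart in time, this bound and the Markov property give the result. Otherwise they lie in a time interval of length $3r$. Their backward cones in this interval are then at distance at least $Rr/2$, and the mixing of $\mu$ applies. □

Let $\Omega$ be a cube with $L^3$ sites, so that $|\partial\Omega|=12L$, and let $\sigma^\Omega$ be $\sigma$ flipped on $\Omega$. Let $\mathscr B$ be the event that every frame of $\sigma^\Omega$ which meets $\partial\Omega$ has diameter less than $L$. By *independent frames* we mean the random family containing each frame $\gamma$ independently with probability $e^{-\kappa|\gamma|/2}$. It dominates the frames of $\mu$.

LEMMA 7.3. *For large $L$ we have $\mu(\mathscr B)\ge\frac12e^{-12\kappa L}$. Given $\mathscr B$, the frames of $\sigma^\Omega$ are dominated by independent frames, and the probability of leaving $\mathscr B$ in one step is at most $e^{-cL}$.*

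PROOF. The law of $\sigma^\Omega$ has density
$$e^{-12\kappa L}\prod_\gamma e^{2\kappa|\gamma\cap\partial\Omega|}$$
with respect to $\mu$, the product being over its frames. Under $\mu$, with probability tending to 1, no frame of diameter at least $L$ meets $\partial\Omega$. This gives the first bound.

A frame of diameter less than $L$ contains at most one plaquette of $\partial\Omega$ in each plane. So $|\gamma\cap\partial\Omega|\le|\gamma|/4$ by (7.1). Given $\mathscr B$, we therefore have a gas of frames with activities at most $e^{-\kappa|\gamma|/2}$, and the domination follows.

A spin changes in one step only if a neighboring $\tau_p$ differs from the restriction of $\sigma$, or if the new spin disagrees with all its copies in $\tau$. Uniformly in $\sigma$, these accidents are dominated by independent events whose probability tends to 0 as $\alpha\to1$. To leave $\mathscr B$ there must be a chain of distinct frames and accidents, consecutive ones at bounded distance, which starts near $\partial\Omega$ and has total size at least $cL$. Summing over these chains gives the last bound. □

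LEMMA 7.4. *Under any stationary law of the environment, $\partial\sigma_0$ has the same law as under $\mu$.*

PROOF. We use the relative entropy argument for reversible automata [see Künsch (1984)]. Consider a translation invariant law of $(\sigma,\tau)$. Redrawing $\sigma$ given $\tau$ lowers its relative entropy rate for (7.2) by a conditional relative entropy rate. This amount vanishes only if $\sigma$ already had the right conditional law. The same holds for $\tau$. In a stationary regime both amounts vanish, so the law is Gibbs for (7.2). The law of $\sigma_0$ is thus a stationary Gibbs measure of the plaquette model. By differentiability of the pressure, all such measures agree on local functions of $\partial\sigma$. □

PROOF OF THEOREM 3.2. Given a family of frames, call $x$ *covered* if their bounding boxes contain at least a quarter of some $\Pi_i(x)$. For independent frames the covered set, placed in one time slice, is very rare. For (ii), discard the frames of size greater than $L_k/2$. For (i), discard those of size greater than $L_0^{1/2}$ and use Hoeffding's inequality for variables with a finite range of dependence. Each site lies in a box with probability at most $1/8$, so a site is covered with probability at most $\exp(-cL_0^{1/2})$.

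Under $\mu$ every source is covered. Since $S^1$ is a function of range $L_0$ of the environment, it is rare in the stationary environment with marginal $\mu$. Let $P$ be the law of this environment together with $\eta^{\min}$, and let $f$ be the variable $\eta$. By Lemma 7.2, $P$ is a factor of a mixing field, hence mixing. By (5.3), $\int f\,dP\le1/4$, and $\eta^{\max}$ gives a second phase.

*The gap.* Consider any phase. By Lemma 7.4 we can write $\sigma_0=\sigma^+\pi$, where $\sigma^+$ has law $\mu$ and is obtained from the plus configuration by flipping $I(\gamma)$ for each frame of $\sigma_0$, and $\partial\pi=\varnothing$. If $\pi\equiv1$ a.s., Theorem 6.1 shows that the phase is one of the two just constructed.

Otherwise, with positive probability, either $\pi\equiv-1$ or $\pi(x)\ne\pi(x+e_i)$ for some $x$ and $i$. In the second case the same holds throughout the plane through $x$ normal to $e_i$, because $\partial\pi=\varnothing$. In both cases there is a plane in which all uncovered sites are sources.

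In each lattice plane at time 0, take a square of diameter $L_k$ around a fixed point. By Lemmas 4.1 and 4.2 and the Borel–Cantelli lemma, for large $k$ it is not crossed by a 1-connected path of sites which are covered or in $E^\sharp$. By planar duality it is crossed by uncovered safe sites. In our plane these sites are occupied. Proposition 5.1 and (6.1) give $\eta=\eta^{\max}$ with positive probability. By (5.3) and ergodicity, the mean of $f$ is at least $3/4$.

*The upper bound.* We have $\eta^{\min}\subset X$ for the rare set $X=S^\sharp$. Choose $k$ with $L_k\le\sqrt l<L_{k+1}$. The density of $X\,\triangle\,X^{(k)}$ in $\Lambda_l$ has mean at most $L_k^{-\gamma}$. By (4.1), the density of $X^{(k)}$ has variance $O(1/l)$. The inequalities of Markov and Chebyshev give the bound.

*The lower bound.* Let $T=\lceil l/c\rceil$, with $c$ as in Proposition 5.1. Let $p_k$ be the larger of its values for $E^\sharp$ and for the covered set of independent frames. Take the least $k$ such that $p_k+e^{-cL_k}\le T^{-2}$, with $c$ now as in Lemma 7.3, and put $L=3L_k$. By Lemma 4.1,
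$$L=(\ln l)^{1+o(1)}.$$
Let $\Sigma$ be a square of diameter $L_k$ at the center of $\Omega$. We require the following in the moving coordinates, for all $0\le t\le T$:

1. $\sigma_t\in\mathscr B$;
2. no site of $\Sigma$ is $k$-bad for the set covered by the frames of $\sigma_t^\Omega$.

By stationarity and Lemma 7.3, this has probability at least
$$\mu(\mathscr B)\big(1-CT(p_k+e^{-cL})\big)\ge\tfrac14e^{-12\kappa L}.$$
We also require that no site of the moving square be $k$-bad for $E^\sharp$ at these times, and that the event $G$ of Section 6 occur. These conditions are independent of the environment and have probability at least $1/2$.

The uncovered sites of the moving square are sources. By Lemma 4.2 and planar duality, at each time $t$ the square contains a horizontal and a vertical crossing by safe occupied sites. Let $\Gamma_t$ be their union, in the original coordinates. It is connected, and $\Gamma_t+Ve_1$ meets $\Gamma_{t+1}$.

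Let $A_t$ be the $b$-connected component of $W_t$ containing $\Gamma_t$. The set $A_t'$ of Lemma 5.3(a) comes within distance $c_0+V\le b$ of $\Gamma_{t+1}$, so it lies in $A_{t+1}$. Thus $A_T$ has a point within distance $c_0T$ of $\Gamma_0$. It also contains $\Gamma_T$, so its diameter is at least $(V-c_0)T-L\ge T$.

By Proposition 5.1 and the event $G$, one of $O(l^4)$ translates of $\Lambda_l$ is at least half occupied. Consequently
$$P\{\bar f_l\ge1/2\}\ge cl^{-4}e^{-12\kappa L}=\exp\{-(\ln l)^{1+o(1)}\}.\qquad\square$$

PROOF OF COROLLARY 3.1. In the first model, the upper bound follows from (3.1), a union bound and the Borel–Cantelli lemma. In the second it is just $\ell_n\le n$.

Both lower bounds on probabilities were proved by an argument which applies to the solution started from $\varnothing$ just before $\Gamma$. This solution is contained in $\eta^{\min}$. So, with the probability found above, a half occupied window is guaranteed by an event which depends only on $\omega$ in a ball of radius $Cl$.

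Take about $\sqrt n$ spatial translates of this event inside $\Lambda_n$, at mutual distances of order $\sqrt n$. They are independent in the first model. In the second they are independent up to an error $e^{-c\sqrt n}$, by the mixing of $\mu$. Choose $l=\lfloor c\ln n\rfloor$ with $c$ small in the first case, and $l=\lfloor\exp\{(\ln n)^{1-\delta}\}\rfloor$ with $0<\delta<1$ in the second. For large $n$ each event has probability at least $n^{-1/4}$. The probability that none occurs is summable in $n$, and the Borel–Cantelli lemma ends the proof. □
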